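\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\allowdisplaybreaks

\title{Volatility estimation in scalar diffusions\\
when the order of the observations is lost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reflected scalar diffusion is sampled with time step $\Delta$ up to time $T$,
and only the empirical measure of the sample is kept. We show that the volatility
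can still be estimated, and determine the minimax rate. For a volatility with $s$
derivatives and an unknown bounded drift it is
$\Delta^{s/(4s+2)}+(T\sqrt\Delta\wedge1)$, up to a logarithm in the second term.
For fixed $T$ this is exactly the square root of the rate with time labels. A longer
record never improves the rate, and eventually rules out consistency. For fixed
$\Delta$ we identify the Gaussian limit experiment. The lower bounds rest on an
exact identity obtained by reversing segments of the path.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} Primary 62M05; Secondary 62G20,
62B15, 60J55, 60J60.

\section{Introduction}

Suppose that the observations $X_0,X_\Delta,\dots,X_{N\Delta}$ of a diffusion, with
$T=N\Delta$, are shuffled before they reach the statistician. What remains is the
counting measure
\[
\nu_N=\sum_{i=0}^N\delta_{X_{i\Delta}}.
\]
Can the volatility be recovered from $\nu_N$, and how well?

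The question is suggested by the spectral estimator of Chorowski \cite{Ch}. For
volatilities in $H^1$ it attains both the high-frequency rate $\Delta^{1/3}$ of
\cite{FZ,Ho} and the low-frequency rate $N^{-1/5}$ of \cite{GHR}. It is built from two
bilinear forms. One is a sum over increments. The other is the inner product of the
empirical measure, which plays the part of a design distribution. For fixed $T$ the
design density is essentially a local time, and its roughness is the main obstacle in
\cite{Ch}. We discard the increments and ask what the design alone can tell.

Since the drift is unknown, the invariant density does not identify the volatility.
We show that the roughness of the empirical measure does, but in an unusual way.
The effective sample size is $\Delta^{-1/2}$, however large $N$ is. Moreover, the
roughness fades as $T$ grows, until a bounded drift can imitate it.

The estimator and the results are stated below. Section \ref{sec:disc} relates them
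to earlier work. Sections \ref{sec:HF} and \ref{sec:LF} contain the proofs for small
and for fixed $\Delta$, respectively.

\subsection{Construction of the estimator}

Write $a=\sigma^2$ for the squared volatility and
$\|f\|_{H^s}=\sum_{j\le s}\|f^{(j)}\|_{L^2([0,1])}$.

\begin{assumption}\label{ass}
For an integer $s\ge1$ and constants $0<d<D$, the pair $(a,b)$ belongs to
\[
\Theta_s=\{(a,b):\ \|a\|_{H^s}<D,\ \|b\|_\infty<D,\ \inf a\ge d\}.
\]
The process $X$ is the stationary solution of
$dX_t=b(X_t)dt+\sqrt{a(X_t)}\,dB_t+dK_t$, where $B$ is a Brownian motion and $K$
reflects $X$ instantaneously at the ends of $[0,1]$.
\end{assumption}

For $s=1$ this is the model of \cite{Ch}. The invariant density is
$\mu\propto a^{-1}\exp\int 2b/a$. We denote by $\Theta_s^0\subset\Theta_s$ the
subclass with $b=a'/2$, that is, with $\mu\equiv1$.

Fix $0<\alpha<\beta<1$ and a non-zero $\psi\in C_c^\infty(\R)$ with
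$\int\psi(x)dx=\int x\psi(x)dx=0$. Put $\eps=\sqrt\Delta$ and
\[
W_k=\int\psi(x/\eps-k)\,\nu_N(dx),\qquad N_k=\nu_N\big([k\eps,(k+1)\eps)\big),
\]
\[
\Phi(u)=\frac1{2\pi}\int_\R|\hat\psi(\xi)|^2\coth(u\xi^2/4)\,d\xi,\qquad u>0,
\]
where $\hat\psi(\xi)=\int e^{-i\xi x}\psi(x)dx$. The function $\Phi$ is smooth and
$\Phi'<0$. We shall see that $W_k^2$ is on average close to $N_k\Phi(a(k\eps))$.

\begin{defn}
Split $[\alpha,\beta]$ into equal intervals $I_1,\dots,I_J$ and let
$\mathcal K_j=\{k:k\eps\in I_j\}$. Let $\hat\vartheta_j$ be the polynomial of degree
less than $s$ such that
\[
\sum_{k\in\mathcal K_j}q(k\eps)\big(W_k^2-N_k\hat\vartheta_j(k\eps)\big)=0
\quad\text{for all polynomials $q$ of degree less than $s$,}
\]
or zero if there is no unique solution. On $I_j$ set
$\hat a=\Phi^{-1}\big((\hat\vartheta_j\vee\Phi(D))\wedge\Phi(d)\big)$.
\end{defn}

For $s=1$ we simply have
$\hat\vartheta_j=\sum_{\mathcal K_j}W_k^2/\sum_{\mathcal K_j}N_k$.

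\subsection{High-frequency convergence rate}

Let $\mu_T$ be the continuous density of $T^{-1}\int_0^T\delta_{X_t}dt$. As in
\cite{Ch}, we measure the error on the event $\cL_v=\{\inf_{[0,1]}\mu_T\ge v\}$. The
minimax risk is
\[
\mathcal R(\Theta)=\inf_{\tilde a}\sup_{(a,b)\in\Theta}
\E_{a,b}\big[\I_{\cL_v}\|\tilde a-a\|_{L^1([\alpha,\beta])}\big],
\]
where $\tilde a$ runs over all measurable functions of $\nu_N$. Set
\[
\kappa=T\sqrt\Delta.
\]
The constants in $\lesssim$, $\gtrsim$, $\sim$ and $O(\cdot)$ may depend on
$s,d,D,\alpha,\beta,v,\psi$, but not on $N$, $\Delta$ or $(a,b)$. In particular,
$d\le a\le D$, $\mu\sim1$ and $\|\mu'\|_{L^2}\lesssim1$.

\begin{thm}\label{thm:upper}
Grant Assumption \ref{ass}. Fix $v>0$ and choose $J\sim\Delta^{-1/(4s+2)}$. For all
sufficiently small $\Delta$ and all $T\ge1$,
\[
\E_{a,b}\big[\I_{\cL_v}\|\hat a-a\|_{L^1([\alpha,\beta])}\big]\lesssim
\Delta^{\frac s{4s+2}}+\big(\kappa\|\mu'\|_{L^2}^2\wedge1\big).
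\]
\end{thm}

Neither term can be avoided.

\begin{thm}\label{thm:lower}
There is $v_0>0$ such that for $0<v\le v_0$, all sufficiently small $\Delta$ and all
$T\ge1$,
\[
\text{(i)}\quad\mathcal R(\Theta_s^0)\gtrsim\Delta^{\frac s{4s+2}},\qquad\qquad
\text{(ii)}\quad\mathcal R(\Theta_s)\gtrsim
\frac{\kappa\wedge\sqrt\kappa}{\log(1/\Delta)}\wedge1.
\]
\end{thm}

Thus $\mathcal R(\Theta_s^0)\sim\Delta^{s/(4s+2)}$ for every $T\ge1$. On the class
$\Theta_1$ of \cite{Ch} the risk has exact order $\Delta^{1/6}$ for
$1\le T\le\Delta^{-1/3}$. It then \emph{grows} like $T\sqrt\Delta$, up to a logarithm,
and is of order one once $T\ge\Delta^{-1/2}\log^2(1/\Delta)$. More data can do harm
because the first observations cannot be singled out from a shuffled sample.

\subsection{Low-frequency limit}

Let $P_a$ be the transition operator, over time $\Delta$, of the reflected diffusion with
generator $\frac12(af')'$. It acts on the space $L_0^2$ of square integrable functions on
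$[0,1]$ with mean zero.

\begin{thm}\label{thm:LF}
Fix $\Delta>0$ and a finite set of pairs $(a,g)$ of Lipschitz functions with $a>0$ and
$g\in L_0^2$. To $(a,g)$ associate the stationary diffusion with squared volatility $a$
and invariant density $1+g/\sqrt N$. As $N\to\infty$, the experiment of observing
$\nu_N$ converges in Le Cam distance to that of observing the Gaussian process on $L_0^2$
with law
\[
\mathcal N\big(g,\ (I+P_a)(I-P_a)^{-1}\big).
\]
No estimator based on $\nu_N$ is consistent at two distinct points of $\Theta_s^0$.
Furthermore, for $0<v<1$,
\[
\lim_{N\to\infty}\mathcal R(\Theta_s)=(\beta-\alpha)(D-d)/2,
\]
so that the constant $(d+D)/2$ is an asymptotically minimax estimator.
\end{thm}

\section{Discussion}\label{sec:disc}

\subsection{Connection to the local time}

In the space variable, Brownian local time $L^x$ has quadratic variation $4\int L^xdx$;
see \cite{BY,Pe} and the Ray--Knight theorems \cite[Chapter XI]{RY}. For our process this
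reads $d[\mu_T]_x=4\mu_T(x)dx/(Ta(x))$. Hence identifiability from the exact occupation
density follows from classical results. The preprint \cite{Se} uses the same quadratic
variation to solve an inverse problem for Brownian motion with drift.

In a discrete sample the local time is blurred by counting noise, which takes over below
the scale $\sqrt\Delta$. The factor $\coth(u\xi^2/4)$ in $\Phi$ interpolates between the
two spectra. This explains why the exponent $s/(4s+2)$ is the one known from volatility
estimation under microstructure noise \cite{MS}. There the lower bound is a Gaussian
computation. Here the likelihood is a sum over all orderings of the sample.

\subsection{Connection to inference from unordered data}

Algorithms that fit dynamics to unordered observations are proposed in \cite{HS,TTN}.
The method of \cite{TTN} restores the order by exploiting irreversibility, whereas a
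stationary scalar diffusion is reversible. The closest work we know is that of Smiga,
Radaelli, Binder and Landi \cite{SRBL}. Assuming a Gaussian approximation, they compute
the term of order $N$ in the Fisher information of the histogram of a Markov chain. This
term vanishes for a parameter that leaves the invariant law unchanged. Our results concern
the information that remains. We know of no earlier rates or lower bounds for this problem.

Two devices in the proofs are borrowed. Segment reversal is the 2-opt move of \cite{Cr},
which we use as an exchangeable pair in the sense of Stein \cite{St}. Hiding a change of
variance behind a random mean is familiar from regression \cite{WBCL}. In our setting
this works only after the order has been forgotten.

\subsection{Extensions and limitations}

\paragraph{\textit{Endpoints.}} The empirical measure of \cite{Ch} gives half weight to
$X_0$ and $X_{N\Delta}$, and so reveals this unordered pair. The proof of Theorem
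\ref{thm:lower} applies unchanged to that observation.

\paragraph{\textit{Constants.}} For constant $a$ and known $g$, the Fisher information
about $\log a$ in the limit experiment of Theorem \ref{thm:LF} is
$\frac12\sum_{k\ge1}(u_k/\sinh u_k)^2$, with $u_k=a\pi^2k^2\Delta/2$. As $\Delta\to0$,
this Riemann sum is equivalent to $3\zeta(3/2)/(16\sqrt{\pi a\Delta})$. We do not prove
a corresponding efficiency bound for fixed $T$.

\paragraph{\textit{Remaining gaps.}} The bounds on the term involving $\kappa$ differ by a
factor of at most $\log(1/\Delta)$, and we do not know whether it is needed. Adaptation to
$s$ and estimation at the boundary are not considered.

\section{High-frequency analysis}\label{sec:HF}

\subsection{Preliminaries}

Put $\ell=1/\eps$ and $M=N\eps=T\ell\ge\ell$. We work with $Y_t=\ell X_{t\Delta}$, which
lives on $[0,\ell]$ and is observed at integer times. Its generator is
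\[
Lf=\frac1{2m}(Amf')',\qquad A(y)=a(\eps y),\quad m(y)=\mu(\eps y).
\]
We also write $m$ for the measure $m(y)dy$, and $m(f)=\int f\,dm$. The invariant law is
$\eps m$. Let $P_t$ be the semigroup, $p_t$ its symmetric density with respect to $m$,
and $P=P_1$, $p=p_1$. By the Poincar\'e inequality the spectral gap is $\gtrsim\eps^2$.
Furthermore,
\begin{equation}\label{eq:aronson}
p_t(x,y)\lesssim t^{-1/2}e^{-c(x-y)^2/t},\qquad 0<t\le\ell^2.
\end{equation}
Indeed, after even periodic extension and the change of variable $du=m(y)dy$, this is
Aronson's bound for uniformly elliptic operators in divergence form \cite{Str}, summed
over the reflected images of $y$.

Let $C_k=[k,k+1)$ for $0\le k<\lfloor\ell\rfloor$, the last cell being extended up to
$\ell$. Define
\[
\rho_k=\I_{C_k}/m(C_k),\qquad n_k=\sum_{i<N}\rho_k(Y_i),\qquad w_z(x)=(1+|x-z|)^{-2}.
\]
Then $\E n_k=M$, $w_z(y)\le w_z(x)(1+|x-y|)^2$, and $P_tw_z\lesssim w_z$ for $t\le1$.
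For a random variable, $\|\cdot\|_q$ is the $L^q(\P)$ norm.

\begin{lem}\label{lem:add}
\begin{enumerate}
\item[(i)] If $|f|\le w_z$, then $\Var\sum_{i<N}f(Y_i)\lesssim M+M\ell\,m(f)^2$. In
particular, $\|\sum_{i<N}f(Y_i)\|_2\lesssim\sqrt M+M|m(f)|$.
\item[(ii)] $\|n_k-n_l\|_2^2\lesssim M|k-l|$ and $\|n_k-M\|_4\lesssim\sqrt N=M/\sqrt T$.
\item[(iii)] For bounded $f$,
$\|\sum_{i<N}f(Y_i)-\int_0^Nf(Y_t)dt\|_2^2\lesssim M\,m(f^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bar f=f-\eps m(f)$. By the spectral theorem, the variance of $\sum f(Y_i)$ is at
most $M\,m(\bar f\coth(-L/2)\bar f)$. Using $\coth(u/2)\le1+2/u$ and solving
$-Lg=\bar f$, we obtain
\[
\Var\sum_{i<N}f(Y_i)\lesssim M\,m(f^2)+M\int_0^\ell\Big(\int_0^x\bar f\,dm\Big)^2dx.
\]
If $|f|\le w_z$, the inner integral is $O((1+|x-z|)^{-1}+|m(f)|)$. If
$f=\rho_k-\rho_l$, it is bounded and vanishes outside an interval of length $|k-l|+2$.
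This proves (i) and the first part of (ii).

For $f=\rho_k-\eps$, the spectral gap and \eqref{eq:aronson} give
$\sum_{r\ge0}\|P^rf\|_\infty\lesssim\ell$. Expand the fourth moment, order the four times,
and integrate out the first and the last by reversibility and the Markov property:
\[
\E\Big(\sum f(Y_i)\Big)^4\le24\Big(\sum_r\|P^rf\|_\infty\Big)^2\,
\E\Big(\sum|f|(Y_i)\Big)^2\lesssim\ell^2M^2=N^2.
\]

For (iii), let $\bar P=\int_0^1P_tdt$. The variables
$\bar Pf(Y_i)-\int_i^{i+1}f(Y_t)dt$ are martingale differences. The sum of the
$(f-\bar Pf)(Y_i)$ is bounded by the spectral theorem, since
$(1+2/u)\big(1-(1-e^{-u})/u\big)^2$ is bounded.
\end{proof}

\begin{lem}\label{lem:occ}
Uniformly on $\Theta_1$, we have $\E\|\mu_T\|_{C^{1/4}}\lesssim1$ for $T\ge1$, and
$\|\mu_T-\mu\|_\infty\to0$ in probability as $T\to\infty$. There are $v_0\in(0,1/4)$ and
$p_0>0$ such that $\P(\cL_{3v_0})\ge p_0$ on $\Theta_1$ for all $T\ge1$.
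\end{lem}

\begin{proof}
For $1\le T\le2$, Tanaka's formula gives bounded moments of $\mu_T(x)$ and
$\E|\mu_T(x)-\mu_T(y)|^{2q}\le C_q|x-y|^q$; see \cite[Theorem VI.1.7]{RY} and
\cite[Section 3.1]{Ch}. Kolmogorov's criterion yields the H\"older bound. It extends to
larger $T$ by averaging and stationarity. Together with the spectral gap it gives the
convergence, and hence the last claim for $T$ above some $T_1$.

For $T\le T_1$, $\mu_T$ is at least $1/T_1$ times the occupation density at time one. In
natural scale, $X$ is a reflected Brownian motion run at a speed bounded above and below.
The local time of that Brownian motion at any fixed positive time is everywhere positive
with positive probability.
\end{proof}

We call $e_i=(Y_i,Y_{i+1})$ an edge, and write $e=(x,y)$, $e'=(x',y')$. For functions of
one and of two edges, set
\[
S(f)=\sum_{i<N}f(e_i),\qquad[F]=\sum_{i<j<N}F(e_i,e_j),\qquad f^*(x,y)=f(y,x).
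\]
We say that $f$ is \emph{centred} if $\int f(x,y)p(x,y)m(dy)=0$ for all $x$, and
\emph{doubly centred} if $f$ and $f^*$ are centred. We say that $f$ is \emph{localized at}
$z$ if $|f(e)|\lesssim w_z(x)U(e)$. Here $U\ge1$ is an envelope satisfying
\begin{equation}\label{eq:U}
\sup_x\int U(x,y)^4p(x,y)m(dy)\lesssim1.
\end{equation}

\begin{lem}\label{lem:mart}
\begin{enumerate}
\item[(i)] If $f$ is centred and localized, then
$\|\max_{n\le N}|\sum_{i<n}f(e_i)|\,\|_4\lesssim\sqrt M$.
\item[(ii)] Let $F_z$, $z\in[0,\ell]$, be centred in each of its two edges, with
$|F_z(e,e')|\le\gamma(z)w_z(x)w_z(x')U(e)U(e')$. Then
$\|\int[F_z]dz\|_2\lesssim M\|\gamma\|_{L^2}$.
\end{enumerate}
\end{lem}

Taking $F_z$ constant on cells, we obtain the same bound for sums over $k$.

\begin{proof}
Compensating $f^2(e_i)$ and using Lemma \ref{lem:add}(i) gives $\|S(f^2)\|_2\lesssim M$.
So (i) follows from Burkholder's inequality.

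The sum in (ii) is a martingale in $j$. Put $V_{z,n}(e')=\sum_{i<n}F_z(e_i,e')$. Since
$\int w_z(x)dz\le2$, the Cauchy--Schwarz inequality bounds its second moment by
\[
4\int\sum_{1\le j<N}\E\frac{V_{z,j-1}(e_j)^2+F_z(e_{j-1},e_j)^2}{w_z(Y_j)}\,dz.
\]
The second term contributes $O(M\gamma(z)^2)$ to the integrand. The function $V_{z,j-1}$
depends only on $Y_0,\dots,Y_{j-1}$. Conditioning on these variables, we bound the
contribution of the first term by
\[
\iint\big\|\max_n|V_{z,n}(e')|\big\|_4^2\ \Big\|\sum_{j<N}p(Y_j,x')\Big\|_2\
\frac{p(e')}{w_z(x')}\,m(dx')m(dy').
\]
By (i), \eqref{eq:aronson} and Lemma \ref{lem:add}(i), this is $O(M^2\gamma(z)^2)$.
\end{proof}

\subsection{Outline of the proofs}

For the upper bound we approximate $W_k$ by a martingale whose bracket is close to
$N_k\Phi(A(k))$. For the lower bounds we vary $a$ and keep $\mu$ fixed. The score of the
ordered sample is then $S(h)$ with $h$ doubly centred, and each cell contributes about $M$
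to its variance. Section \ref{sec:switch} shows that shuffling reduces this contribution to
order one, which gives Theorem \ref{thm:lower}(i). For part (ii) we identify what is left
of the score. Up to a small error, it is cancelled by a second order differential operator
in the drift, so we let the drift diffuse while $a$ increases.

\subsection{Proof of Theorem \ref{thm:upper}}

Here $k\eps\in[\alpha,\beta]$ and $U(x,y)=(1+|x-y|)^2$.

\emph{Step 1. Freezing the coefficients.} Let
$\omega_k^2=\eps^2+\int_0^\ell(A'^2+m'^2)w_k\,dy$. Then
\begin{equation}\label{eq:omega}
\sum_k\omega_k^2\lesssim\eps,\qquad
|A(y)-A(k)|+|m(y)-m(k)|\lesssim\omega_k(1+|y-k|)^{3/2}.
\end{equation}
Let $G_t$ be convolution with $\mathcal N(0,A(k)t)$. If $f(\cdot+k)$ stays in a bounded
subset of the Schwartz space, then
\begin{equation}\label{eq:freeze}
|Pf-G_1f|\lesssim\omega_kw_k\quad\text{on }[0,\ell].
\end{equation}
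To see this, apply It\^o's formula to $G_{1-t}f(Y_t)$. The drift of $Y$ is $O(\eps)$, so by
\eqref{eq:omega} the $dt$ term is $O(\omega_kw_k(Y_t))$. At the boundary,
$(G_{1-t}f)'=O(\eps^3)$, and $\eps^3\lesssim\omega_kw_k$. The reflection term has bounded
expected variation on $[0,1]$, by It\^o's formula for a function of bounded $C^2$ norm
with inward derivative one at both ends.

\emph{Step 2. Martingale approximation.} Let $\psi_k=\psi(\cdot-k)$ and define $g_k$ by
$\hat g_k=\hat\psi_k/(1-e^{-A(k)\xi^2/2})$, so that $\psi_k=g_k-G_1g_k$. Since $\psi$ has
two vanishing moments, \eqref{eq:freeze} applies to $g_k$ and $g_k^2$. The function
$f_k(x,y)=g_k(y)-Pg_k(x)$ is centred and localized at $k$. With $r_k=Pg_k-G_1g_k$,
telescoping gives $W_k=S(f_k)+\sum_{i<N}r_k(Y_i)+O(1)$. As $m(r_k)=m(\psi_k)$, we may write
\[
W_k=V_k+\bar W_k+R_k,\qquad V_k=S(f_k),\quad\bar W_k=M\,m(\psi_k),
\]
where $\|R_k\|_2^2\lesssim1+M\ell\omega_k^2$ by Lemma \ref{lem:add}(i). Using
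\eqref{eq:omega}, $\int\psi=0$ and $\sum_kw_k\lesssim1$, respectively, we get
\begin{equation}\label{eq:three}
\sum_k\|R_k\|_2^2\lesssim M,\qquad
\sum_k\bar W_k^2\lesssim M^2\eps\|\mu'\|_{L^2}^2,\qquad
\Big\|\sum_k\gamma_kV_k\Big\|_2^2\lesssim M\sum_k\gamma_k^2
\end{equation}
for deterministic $\gamma_k$.

Now $V_k^2=2[f_k\otimes f_k]+S(f_k^2)$. The conditional variance of $f_k$ is
$\varsigma_k=P(g_k^2)-(Pg_k)^2$. By Plancherel's identity,
\[
\int_\R\big(G_1(g_k^2)-(G_1g_k)^2\big)dx
=\frac1{2\pi}\int_\R|\hat g_k|^2\big(1-e^{-A(k)\xi^2}\big)d\xi=\Phi(A(k)).
\]
Hence \eqref{eq:omega} and \eqref{eq:freeze} give
$|m(\varsigma_k-\Phi(A(k))\I_{C_k})|\lesssim\omega_k$. Compensating $f_k^2$ and applying
Lemma \ref{lem:add}(i), we find
\begin{equation}\label{eq:diag}
\|S(f_k^2)-\Phi(A(k))N_k\|_2\lesssim\sqrt M+M\omega_k.
\end{equation}

\emph{Step 3. Block sums.} We claim that for deterministic $|q_k|\le1$,
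\begin{equation}\label{eq:block}
\sum_{j=1}^J\E\Big|\sum_{k\in\mathcal K_j}q_k\big(W_k^2-\Phi(A(k))N_k\big)\Big|
\lesssim M\ell\big(\sqrt{J\eps}+\kappa\|\mu'\|_{L^2}^2\big).
\end{equation}
Expand $W_k^2$. The terms $[f_k\otimes f_k]$ contribute $O(M\sqrt{J\ell})$ by Lemma
\ref{lem:mart}(ii). The terms in \eqref{eq:diag} contribute
$O(\ell\sqrt M+M)=O(M\sqrt\ell)$. By \eqref{eq:three}, $V_kR_k$ and $R_k^2$ also
contribute $O(M\sqrt\ell)$. In each block,
$\E|\sum q_k\bar W_kV_k|\lesssim M+\sum\bar W_k^2$. The remaining terms therefore
contribute $O(JM+M^2\eps\|\mu'\|_{L^2}^2)$, and $M^2\eps=M\ell\kappa$.

\emph{Step 4. Regression.} The function $\vartheta=\Phi\circ a$ is bounded in $H^s$. Its
Taylor polynomials $\vartheta_j$ of degree $s-1$ on $I_j$ satisfy
$J^{-1}\sum_j\sup_{I_j}|\vartheta-\vartheta_j|\lesssim J^{-s}$. Let $\mathbf q_k$ be the
vector of monomials of degree less than $s$, rescaled to $I_j$ and evaluated at $k\eps$.
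On $\cL_v$ we have $\int_0^N\I_{C_k}(Y_t)dt\ge vM$. By Lemma \ref{lem:add}(iii) and
Markov's inequality, the matrix
\[
\frac1{M|\mathcal K_j|}\sum_{k\in\mathcal K_j}N_k\mathbf q_k\mathbf q_k^\top
\]
thus has a bounded inverse on $\cL_v$, outside an event of probability
$O(M^{-1/2})=O(\sqrt\eps)$. On that event we use $|\hat a-a|\le D$. Otherwise
\[
\sup_{I_j}|\hat\vartheta_j-\vartheta_j|\lesssim\frac J{M\ell}
\Big|\sum_{k\in\mathcal K_j}\mathbf q_k\big(W_k^2-N_k\vartheta_j(k\eps)\big)\Big|.
\]
Since $\E N_k\lesssim M$ and $\Phi^{-1}$ is Lipschitz on $[\Phi(D),\Phi(d)]$,
\eqref{eq:block} bounds the risk by a multiple of
$J^{-s}+\sqrt{J\eps}+\kappa\|\mu'\|_{L^2}^2$. The risk is also at most $D$. \qed

\subsection{Reversing a segment of the path}\label{sec:switch}

Let $\cU_n$ be the $\sigma$-field generated by $Y_0$, $Y_n$ and
$\sum_{i\le n}\delta_{Y_i}$. For a doubly centred $h$ write $\bar h=hp$; this kernel has
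$m$-integral zero in each variable. Given $\rho\ge0$ with $m(\rho)=1$, define
\[
\tau(e)=\frac{\rho(x)\rho(y)}{p(e)}-\rho(x),\qquad
Q_h(e,e')=\frac{\rho(x)\rho(x')\,\bar h(y,y')}{p(e)p(e')}.
\]
The function $\tau$ is centred, and $Q_h$ is centred in each edge. Put
\begin{equation}\label{eq:Z}
Z(h,\rho)=\sum_{i<N}\rho(Y_i)h(e_i)+[Q_h-h\otimes\tau-\tau\otimes h]+[Q_{h^*}]^{\leftarrow},
\end{equation}
where the arrow indicates evaluation on the reversed path $(Y_N,\dots,Y_0)$. The next lemma
holds for any stationary chain with a positive symmetric transition density, provided the
summands are integrable.

\begin{lem}\label{lem:switch}
$\big(\sum_{i<N}\rho(Y_i)\big)\,\E[S(h)\mid\cU_N]=\E[Z(h,\rho)\mid\cU_N]$.
\end{lem}

\begin{proof}
The function
\begin{align*}
\Xi(x,y,x',y')={}&\bar h(x,y)\rho(x')\rho(y')+\rho(x)\rho(y)\bar h(x',y')\\
&-\bar h(x,x')\rho(y)\rho(y')-\rho(x)\rho(x')\bar h(y,y')
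\end{align*}
changes sign when $y$ and $x'$ are exchanged. Fix $i<j$ and reverse the segment
$Y_{i+1},\dots,Y_j$. This map preserves $m^{\otimes(N+1)}$ and every $\cU_N$-measurable
function. By symmetry of $p$ it preserves $\prod_{l\ne i,j}p(e_l)$. It changes the sign of
$\Xi(e_i,e_j)$. Hence $F(e,e')=\Xi(e,e')/(p(e)p(e'))$ satisfies
$\E[F(e_i,e_j)\mid\cU_N]=0$. Expanding the product, one checks that
$\big(\sum_{i<N}\rho(Y_i)\big)S(h)-[F]=Z(h,\rho)$.
\end{proof}

The lower bounds involve only diffusions that are close to Brownian motion. Let
$a_0=(d+D)/2$ and $\lambda=1/(2a_0)$. For the rest of Section \ref{sec:HF} we assume that
the even $2\ell$-periodic extensions of $A$ and $m$ satisfy
\begin{equation}\label{eq:B}
\|A-a_0\|_{C^3}+\|m-1\|_{C^3}\le\eta.
\end{equation}
By Lemma \ref{lem:heat} in the appendix, for $t\le1$,
\begin{equation}\label{eq:sharp}
p(x,y)\gtrsim e^{-(\lambda+C\eta)(x-y)^2},\qquad
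p_t(x,y)+\sqrt t\,|\partial_xp_t(x,y)|\lesssim t^{-1/2}e^{-(\lambda-C\eta)(x-y)^2/t}.
\end{equation}
We use the envelope $U(x,y)=e^{C\eta(x-y)^2}$. The constant $C$ in the exponents does not
depend on $\eta$ and will be increased finitely many times. We fix $\eta<D-a_0$ so small
that \eqref{eq:U} holds for its final value.

A doubly centred function $h$ is called an \emph{atom at} $k$ if
\[
|\bar h(x,y)|\lesssim\exp\big(-(\lambda-C\eta)(|x-k|+|y-k|)^2\big).
\]
Take $\rho=\rho_k$, and write $\tau_k$ for the corresponding $\tau$. By \eqref{eq:sharp},
$h$ and $\tau_k$ are localized at $k$, and
$|Q_h|+|Q_{h^*}|\lesssim\rho_k(x)\rho_k(x')U(e)U(e')$. Let $h_k$ be atoms at $k$ and
$Z_k=Z(h_k,\rho_k)$. Then
\begin{equation}\label{eq:white}
\Big\|\sum_k\gamma_kZ_k\Big\|_2^2\lesssim M^2\sum_k\gamma_k^2
\end{equation}
for deterministic $\gamma_k$. For the double sums in \eqref{eq:Z}, this follows from Lemma
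\ref{lem:mart}(ii) and reversibility. The single sums are orthogonal martingales with
variance $O(M)$.

To use Lemma \ref{lem:switch}, we must divide by the random counts $n_k$.

\begin{prop}\label{prop:weights}
Let $k$ range over $H\ge2$ consecutive indices and fix $c\in(0,1)$. If $\cE\in\cU_N$ is an
event on which $n_k\ge cM$ for all these $k$, then
\[
\Big|\E\Big[\I_\cE\sum_k\Big(S(h_k)-\frac{Z_k}M\Big)\Big]\Big|\lesssim
\sqrt{\frac HT}+\frac{H\log H}{\sqrt M}.
\]
\end{prop}

\begin{proof}
Let $\Omega_k=M/(n_k\vee cM)-1$. By Lemma \ref{lem:switch}, the left side is at most
$M^{-1}\E|\langle\Omega,Z\rangle|$, with the inner product of $\R^H$. Lemma
\ref{lem:add}(ii) gives $\E\Omega_k^2\lesssim1/T$ and
$\E(\Omega_k-\Omega_{k'})^2\lesssim|k-k'|/M$.

Halve the index set repeatedly. Let $\Pi_0$ be the projection on constants, and let $\Pi_l$
be the difference of the averaging projections at levels $l$ and $l-1$. These $O(\log H)$
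orthogonal projections sum to the identity. As $\Pi_l$ has rank at most $2^l$,
\eqref{eq:white} gives $\E|\Pi_lZ|^2\lesssim2^lM^2$. Moreover,
$\E|\Pi_0\Omega|^2\lesssim H/T$. For $l\ge1$ we have
$\E|\Pi_l\Omega|^2\lesssim2^{-l}H^2/M$, since the blocks at level $l-1$ have diameter
$O(2^{-l}H)$. Apply the Cauchy--Schwarz inequality at each level.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(i)}

It suffices to take $v=v_0$ from Lemma \ref{lem:occ}. Let $J\sim\ell^{1/(2s+1)}$, and let
$\upsilon_j$ be a fixed smooth bump of height one, rescaled to have support in $I_j$. For
$\theta\in[0,1]^J$ set
\[
a_\theta=a_0+c_0J^{-s}\sum_j\theta_j\upsilon_j,\qquad b_\theta=a_\theta'/2.
\]
For small $c_0$ and $\Delta$, these pairs lie in $\Theta_s^0$ and satisfy \eqref{eq:B},
with $m\equiv1$.

\emph{Step 1. The score.} Fix $j$, and denote differentiation in $\theta_j$ by a dot. The
score of the ordered sample is $S(\dot p/p)$. Duhamel's formula gives
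$\dot p=\sum_k\bar h_k$, where
\[
\bar h_k(x,y)=-\frac12\int_0^1\!\int_{C_k}\dot A(z)\,\partial_zp_t(z,x)\,
\partial_zp_{1-t}(z,y)\,dz\,dt.
\]
Only $H\sim\ell/J$ consecutive indices occur. Each $\bar h_k$ integrates to zero in both
variables. We have
\[
\frac{(x-z)^2}t+\frac{(y-z)^2}{1-t}\ge(|x-z|+|y-z|)^2.
\]
Insert \eqref{eq:sharp}, and keep $\eta$ times the left side in the exponent for the
integration in $z$. That integration gives a factor $\sqrt{t(1-t)}$, so the integral in
$t$ converges. Thus $h_k=\bar h_k/p$ is $c_0J^{-s}$ times an atom at $k$.

Let $\cG_j$ be the event that $n_k\ge v_0M/2$ for these $H$ indices. It does not depend on
$\theta$. Since $H/M\lesssim1/J$, Proposition \ref{prop:weights} and \eqref{eq:white} yield
\begin{equation}\label{eq:deriv}
|\partial_{\theta_j}\P_\theta(\cE)|\lesssim c_0J^{-s}\sqrt H\big(1+J^{-1/2}\log H\big)
\lesssim c_0\qquad\text{for }\cE\in\cU_N,\ \cE\subset\cG_j.
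\end{equation}

\emph{Step 2. Testing.} Split $[0,1]$ into $J_0$ equal intervals. Let $\mathcal A$ be the
event that each contains at least $2v_0N/J_0$ observations. By Lemma \ref{lem:add}(iii),
$\P_\theta(\cL_{v_0}\setminus\cG_j)\lesssim H/M\lesssim1/J$. By the same lemma and the
H\"older bound in Lemma \ref{lem:occ}, we can fix $J_0$ such that, for small $\Delta$,
\[
\P_\theta(\cL_{3v_0}\setminus\mathcal A)
+\P_\theta\big(\mathcal A\setminus(\cL_{v_0}\cap\cG_j)\big)\le p_0/8.
\]
Let $\theta,\theta'\in\{0,1\}^J$ differ only in coordinate $j$, and let $\cE$ be determined
by $\nu_N$. Applying \eqref{eq:deriv} to $\cE^c\cap\mathcal A\cap\cG_j$, we get
\[
\P_\theta(\cL_{v_0}\cap\cE)+\P_{\theta'}(\cL_{v_0}\cap\cE^c)
\ge\P_\theta(\mathcal A\cap\cG_j)-O(c_0)-p_0/4\ge p_0/2
\]
for small $c_0$. Take for $\cE$ the event that a given estimator is closer to $a_{\theta'}$
than to $a_\theta$ in $L^1(I_j)$. Averaging over $\theta$ and summing over $j$, as in
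Assouad's lemma, gives $\mathcal R(\Theta_s^0)\gtrsim J\cdot J^{-s-1}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

The natural size of the double sums in Lemma \ref{lem:mart}(ii), with $\gamma\equiv1$, is
$M\sqrt\ell$. We first show that shuffling gains a factor $T^{-1/2}$ when one factor is
doubly centred.

\begin{lem}\label{lem:second}
Assume \eqref{eq:B}. For $z\in[0,\ell]$, let $h_z$ be doubly centred and $f_z$ centred,
both localized at $z$. Then
\[
\Big\|\E\Big[\int[h_z\otimes f_z]dz\Bigm|\nu_N\Big]\Big\|_2\lesssim\ell\sqrt M.
\]
The same holds for $f_z\otimes h_z$ if $(f_z-f_z^*)(x,y)=g_z(y)-g_z(x)$ with
$|g_z|\lesssim1$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\Lambda_{z,n}=\E[\sum_{i<n}h_z(e_i)\mid\cU_n]$. We show that
$\|\Lambda_{z,n}\|_2^2\lesssim\ell$. For $n\le\ell^2$ the sum itself has variance
$O(n\eps)$, so let $n>\ell^2$. Set
\[
B_k(y)=\int_{C_0\cup\dots\cup C_k}\bar h_z(x,y)\,m(dx),\qquad B_{-1}=0.
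\]
Then $m(B_k)=0$. Also, $-B_k$ is the integral over the remaining cells. Using for each $y$
the side that does not contain it, we obtain
$|B_k(y)|\lesssim w_z(k)e^{-(\lambda-C\eta)(y-k)^2}$. The kernels
\[
\I_{C_k}(x)\bar h_z(x,y)-\rho_k(x)B_k(y)+\rho_{k-1}(x)B_{k-1}(y)
\]
integrate to zero in both variables and sum to $\bar h_z$. So
$h_z=\sum_kw_z(k)h_{z,k}$, where $h_{z,k}$ is an atom at $k$.

It remains to treat one atom $h$. As $n>\ell^2$, the earlier estimates apply with $N=n$.
Lemma \ref{lem:switch} gives
\[
M\,\E[S(h)\mid\cU_N]=\E[Z(h,\rho_k)-(n_k-M)S(h)\mid\cU_N].
\]
By \eqref{eq:white} and Lemmas \ref{lem:add}(ii) and \ref{lem:mart}(i), the right side has
$L^2$ norm $O(M+\sqrt{NM})=O(M\sqrt\ell)$.

\emph{Step 2.} Let $j'=(j-\lceil\ell^2\rceil)\vee0$ and
$R_{z,j}=\sum_{j'\le i<j}h_z(e_i)$. Both $\nu_N$ and $e_j$ are measurable with respect to
$\cU_{j'}\vee\sigma(Y_i:i\ge j')$. By the Markov property, we may therefore replace
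$\int[h_z\otimes f_z]dz$ by
\[
\sum_{j<N}\int(\Lambda_{z,j'}+R_{z,j})f_z(e_j)\,dz
\]
without changing the conditional expectation given $\nu_N$. This is a martingale. Its
second moment is at most a constant times
\[
\sum_{j<N}\int\E\big[(\Lambda_{z,j'}^2+R_{z,j}^2)w_z(Y_j)\big]dz.
\]
If $j'=0$, then $\Lambda_{z,j'}=0$. Otherwise
$\E[w_z(Y_j)\mid Y_0,\dots,Y_{j'}]\lesssim\eps$ by \eqref{eq:aronson}. Read backwards from
time $j$, the sum $R_{z,j}$ is a martingale, so
$\E[R_{z,j}^2\mid Y_j]\lesssim\sum_{r\le\ell^2}\|P^rw_z\|_\infty\lesssim\ell$. Each
expectation in the last display is thus $O(\ell\eps)=O(1)$. The total is
$O(N\ell)=O(M\ell^2)$.

\emph{Step 3.} Under the additional assumption, telescoping gives
\[
[f_z\otimes h_z]=[h_z^*\otimes f_z]^{\leftarrow}
+\sum_{j<N}\big(g_z(Y_j)-g_z(Y_0)\big)h_z(e_j).
\]
Step 2, for the reversed chain, applies to the first term. The second is a martingale of
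norm $O(\sqrt M)$ for each $z$.
\end{proof}

If $T\le\Delta^{-1/4}$, then $\kappa\le\Delta^{1/4}$ and (ii) follows from (i). So assume
$T>\Delta^{-1/4}$, and put $\delta=T^{-1/2}\log\ell$, which tends to zero with $\Delta$.
We consider a constant $A\equiv a\in[a_0,a_0+\eta/2]$ and $m\propto e^{2\varphi}$, where
$\varphi$ is a cosine polynomial on $[0,\ell]$ with
\begin{equation}\label{eq:adm}
\|\varphi\|_{C^3}\le\delta,\qquad\|\varphi'\|_\infty\le\eps.
\end{equation}
The drift of $Y$ is $a\varphi'$, so that $|b|\le a<D$. These diffusions belong to
$\Theta_s$ and satisfy \eqref{eq:B} for small $\Delta$. Denote their laws by
$\P_{a,\varphi}$.

Let $\xi_j=\pi j/\ell$, $\mathsf s_j(x)=\sqrt{2/\ell}\,\sin\xi_jx$ and
$\mathsf c_j(x)=\sqrt{2/\ell}\,\cos\xi_jx$. Define
\[
\chi_a(\xi)=\frac{\xi^2}{4\sinh(a\xi^2/4)},\qquad
\Psi_z=-\sum_{j=1}^{j_*}\frac{\chi_a(\xi_j)}{\xi_j}\,\mathsf s_j(z)\,\mathsf c_j.
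\]
The function $\chi_a$ is the Fourier transform of an even Schwartz function $\check\chi_a$.
For $j_*=\infty$, Poisson summation gives
$\Psi_z'(x)=\sum_{n\in\mathbb Z}\big(\check\chi_a(x-z+2n\ell)-\check\chi_a(x+z+2n\ell)\big)$.
As $\Psi_z$ has Lebesgue mean zero, it follows that
\begin{equation}\label{eq:Psi}
|\Psi_z|\lesssim1,\qquad|\Psi_z'(x)|+|\Psi_z''(x)|\lesssim(1+|x-z|)^{-3}.
\end{equation}
We fix a finite $j_*$ for which the truncation error in $C^2$ is at most $\delta\ell^{-3}$,
for all $a$ and $z$. Then \eqref{eq:Psi} remains true.

Let $\cG$ be the event that every cell $C_k$ contains at least $M/2$ observations.

\begin{prop}\label{prop:heat}
Let $\cE\subset\cG$ be determined by $\nu_N$, and set $G(a,\varphi)=\P_{a,\varphi}(\cE)$.
Write $\partial_z^{(2)}G$ for the second derivative of $t\mapsto G(a,\varphi+t\Psi_z)$ at
zero. Under \eqref{eq:adm},
\[
\Big|\partial_aG+\frac1{2M}\int_0^\ell\partial_z^{(2)}G\,dz\Big|\lesssim
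\frac{\log\ell}{\sqrt\kappa}.
\]
\end{prop}

\begin{proof}
Note that $\ell/\sqrt M=\sqrt{\ell/T}=\kappa^{-1/2}$. We write $\approx$ for equality up to
$O(\kappa^{-1/2}\log\ell)$.

\emph{Step 1. The derivative in $a$.} Since $\partial_aP=P_{1/2}(L/a)P_{1/2}$,
\[
\partial_ap(x,y)=-\frac12\int_0^\ell\zeta_z(x)\zeta_z(y)\,dz,\qquad
\zeta_z=\sqrt{m(z)}\ \partial_zp_{1/2}(z,\cdot).
\]
We have $m(\zeta_z)=0$. By \eqref{eq:sharp}, the part of this integral over $C_k$ is
$\bar h_k$ for a symmetric atom $h_k$ at $k$. Proposition \ref{prop:weights} gives
$\partial_aG\approx M^{-1}\E[\I_\cE\sum_kZ_k]$.

In \eqref{eq:Z}, the single sums are negligible. So are the terms with $\tau_k$, by Lemma
\ref{lem:second}, because $(\tau_k-\tau_k^*)(x,y)=\rho_k(y)-\rho_k(x)$. For $z\in C_k$, let
$u_z(x,y)=\rho_k(x)\zeta_z(y)/p(x,y)$. This function is centred and localized at $z$, and
$Q_{h_k}=-\frac12\int_{C_k}u_z\otimes u_z\,dz$. Time reversal preserves the law of the
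chain and the event $\cE$, so the two $Q$ terms contribute equally. Thus
\begin{equation}\label{eq:da}
\partial_aG\approx-\frac1M\,\E\Big[\I_\cE\int[u_z\otimes u_z]dz\Big].
\end{equation}

\emph{Step 2. The derivatives in $\varphi$.} As $\Psi_z'$ vanishes at the boundary,
$\Gamma_t=\Psi_z(Y_t)-\Psi_z(Y_0)-\int_0^tL\Psi_z(Y_r)dr$ is a martingale. By Girsanov's
theorem, the density of $\P_{a,\varphi+t\Psi_z}$ with respect to $\P_{a,\varphi}$, on paths
up to time $N$, is
\[
\frac{e^{2t\Psi_z(Y_0)}}{\E e^{2t\Psi_z(Y_0)}}
\exp\Big(t\Gamma_N-\frac{t^2}2\langle\Gamma\rangle_N\Big).
\]
By \eqref{eq:Psi}, $\|\Gamma_N\|_2\lesssim\sqrt M$, and hence
$\partial_z^{(2)}G=\E[\I_\cE(\Gamma_N^2-\langle\Gamma\rangle_N)]+O(\sqrt M)$. The
martingale $\sum_i(\Gamma_{i+1}-\Gamma_i)^2-\langle\Gamma\rangle_N$ also has norm
$O(\sqrt M)$. Given $Y_0,\dots,Y_N$, the increments of $\Gamma$ are independent, with means
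$f_z(e_i)$, where
\[
f_z(x,y)=\Psi_z(y)-\Psi_z(x)
-\frac1{p(x,y)}\int_0^1\!\int p_t(x,w)L\Psi_z(w)p_{1-t}(w,y)\,m(dw)\,dt.
\]
Therefore
\begin{equation}\label{eq:dphi}
\frac1{2M}\int\partial_z^{(2)}G\,dz\approx
\frac1M\,\E\Big[\I_\cE\int[f_z\otimes f_z]dz\Big].
\end{equation}
The function $f_z$ is centred. It is localized at $z$ by \eqref{eq:Psi}, \eqref{eq:sharp}
and Gaussian convolution. Its last term is symmetric, so
$(f_z-f_z^*)(x,y)=2\Psi_z(y)-2\Psi_z(x)$.

\emph{Step 3. Comparison.} We show that $u_z-f_z$ is almost doubly centred. From the last
identity,
\[
\int(u_z-f_z)(x,y)p(x,y)\,m(dx)=\zeta_z(y)-2(I-P)\Psi_z(y)=:\epsilon_z(y).
\]
If $m\equiv1$ and $j_*=\infty$, both $\zeta_z$ and $2(I-P)\Psi_z$ equal
$-\sum_j\xi_je^{-a\xi_j^2/4}\mathsf s_j(z)\mathsf c_j$. This is the reason for the choice of
$\chi_a$. In general, write $(I-P)\Psi_z(y)=\int(\Psi_z(y)-\Psi_z(x))p(x,y)m(dx)$. The
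second part of Lemma \ref{lem:heat}, \eqref{eq:Psi} and the choice of $j_*$ give
\[
|\epsilon_z(y)|\lesssim\delta(1+|y-z|)^{-3}.
\]
Since $m(\epsilon_z)=0$, the numbers $E_k=\int_{C_0\cup\dots\cup C_k}\epsilon_z\,dm$ are
$O(\delta w_z(k))$. With $E_{-1}=0$, set
\[
r_z(x,y)=\frac1{p(x,y)}\sum_k\rho_k(x)
\big(\I_{C_k}\epsilon_z-E_k\rho_k+E_{k-1}\rho_{k-1}\big)(y).
\]
The functions in parentheses have $m$-integral zero and sum to $\epsilon_z$. Hence $r_z$ is
centred, $|r_z(x,y)|\lesssim\delta w_z(x)$, and $h_z=u_z-f_z-r_z$ is doubly centred and
localized at $z$. Finally,
\[
u_z\otimes u_z-f_z\otimes f_z=h_z\otimes(f_z+h_z)+f_z\otimes h_z
+r_z\otimes u_z+(f_z+h_z)\otimes r_z.
\]
After integration in $z$, the first two terms contribute $O(\ell\sqrt M)$ by Lemma
\ref{lem:second}. The last two contribute $O(\delta M\sqrt\ell)$ by Lemma
\ref{lem:mart}(ii). Both bounds are $O(M\kappa^{-1/2}\log\ell)$. Adding \eqref{eq:da} and
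\eqref{eq:dphi} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
For a small $c_1\in(0,\eta/2)$, let
\[
\gamma=c_1\Big(\frac{\kappa\wedge\sqrt\kappa}{\log\ell}\wedge1\Big),\qquad a_1=a_0+\gamma.
\]
On an auxiliary probability space, with expectation $\mathbf E$, take independent Brownian
motions $B^j$ and define
\[
\varphi^a=\frac1{\sqrt M}\sum_{j=1}^{j_*}\frac{\mathsf c_j}{\xi_j}
\int_{a_0}^a\chi_r(\xi_j)\,dB_r^j,\qquad a_0\le a\le a_1.
\]
This is a finite-dimensional martingale, with $a$ as its time parameter. Since the
$\mathsf s_j$ are orthonormal, its generator is $(2M)^{-1}\int\partial_z^{(2)}dz$. Let
$\bar a$ be the first time at which equality holds in one of the conditions \eqref{eq:adm},
or $a_1$ if there is none.

The variance of $\varphi^{a_1}(x)$ is $O(\gamma\ell/M)=O(\gamma/T)$. The variances of its
first four derivatives in $x$ are $O(\gamma/M)$. The Gaussian maximal inequality on
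$[0,\ell]$ gives
\[
\mathbf E\|\varphi^{a_1}\|_{C^3}\lesssim\sqrt{\frac{\gamma\log\ell}T}\le\sqrt{c_1}\,\delta,
\qquad
\mathbf E\|(\varphi^{a_1})'\|_\infty\lesssim\sqrt{\frac{\gamma\log\ell}M}\le\sqrt{c_1}\,\eps,
\]
where we used $\kappa/M=\eps^2$. By Doob's inequality, $\bar a=a_1$ with probability
$1-O(\sqrt{c_1})$.

The function $G$ is smooth in $a$ and in the coefficients of $\varphi$, by \eqref{eq:FK}.
It\^o's formula and Proposition \ref{prop:heat} give, for every $\cE\subset\cG$ determined
by $\nu_N$,
\[
\big|\mathbf E\,\P_{\bar a,\varphi^{\bar a}}(\cE)-\P_{a_0,0}(\cE)\big|\lesssim
\frac{\gamma\log\ell}{\sqrt\kappa}\le c_1.
\]
Under \eqref{eq:adm}, $\P(\cL_{3/4})\to1$ uniformly as $\Delta\to0$, by Lemma
\ref{lem:occ}. Also $\P(\cL_{3/4}\setminus\cG)\lesssim\ell/M=1/T$, by Lemma
\ref{lem:add}(iii). So the law of $\nu_N$ under $(a_0,0)$ is within $O(\sqrt{c_1})+o(1)$,
in total variation, of a mixture of its laws under parameters in $\Theta_s$ with
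$a\equiv a_1$. For small $c_1$ and $\Delta$, every estimator therefore has error at least
$(\beta-\alpha)\gamma/2$ with probability at least $1/4$ on $\cL_v$, under one of these
parameters. Hence $\mathcal R(\Theta_s)\gtrsim\gamma$.
\end{proof}

\section{Low-frequency analysis}\label{sec:LF}

In this section $\Delta$ is fixed, and constants may depend on it.

\subsection{Stability of the unordered sample}

\begin{lem}\label{lem:stable}
Let $p$ and $p'$ be symmetric transition densities with respect to the same probability
measure, with values in a fixed interval $[c,C]\subset(0,\infty)$. The laws of $\nu_N$ for
the two stationary chains differ by $O(\|p-p'\|_\infty)$ in total variation, uniformly in
$N$.
\end{lem}

\begin{proof}
Along $p_\theta=p+\theta(p'-p)$ the score is $S(h)$, where $h=(p'-p)/p_\theta$ is doubly
centred. Lemma \ref{lem:switch} with $\rho\equiv1$ gives
$|\partial_\theta\P_\theta(\cE)|\le\|Z(h,1)\|_2/N$ for $\cE\in\cU_N$. The proof of Lemma
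\ref{lem:mart}(ii), for a single kernel and with $w_z=U=1$ and $M=N$, gives
$\|Z(h,1)\|_2\lesssim N\|p-p'\|_\infty$. Integrate over $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LF}}

\emph{Step 1. Reduction to a finite chain.} Let $p^{(N)}$ be the transition density with
respect to the invariant law, whose density is $\mu^{(N)}=1+g/\sqrt N$. By the estimates of
Aronson and Nash \cite{Str}, the $p^{(N)}$ are equicontinuous and bounded above and below.
The drifts converge uniformly to $a'/2$. By Girsanov's theorem, $p^{(N)}$ converges to the
kernel of $P_a$ in $L^1$, and hence uniformly.

Split $[0,1]$ into $J$ equal cells, and let $\pi_J$ be the $L^2$ projection on step
functions. Average $p^{(N)}$ over products of cells with respect to
$\mu^{(N)}\otimes\mu^{(N)}$. By Lemma \ref{lem:stable}, the resulting change in the law of
$\nu_N$ tends to zero as $J\to\infty$, uniformly in $N$. The cell labels now form a finite
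Markov chain. Given the labels, the positions are independent and distributed as
$\mu^{(N)}$ restricted to the cells. Replacing these distributions by uniform ones costs
$O(J^{-2})$ in squared Hellinger distance, since $g$ is Lipschitz. After this replacement
the cell counts are sufficient for the unordered sample.

\emph{Step 2. The limit.} Fix $J$ and put $\bar P=\pi_JP_a\pi_J$. Solve the Poisson equation
for the finite chain and apply the martingale central limit theorem. It shows that the
histogram density, centred at one and multiplied by $\sqrt N$, converges in law to
\begin{equation}\label{eq:gaussJ}
\mathcal N\big(\pi_Jg,\ (I+\bar P)(I-\bar P)^{-1}\big)
\end{equation}
on the step functions of mean zero.

We need the local form of this result, due to Kolmogorov \cite{Ko} for a fixed chain. Given
the labels at even times, those at odd times are independent, and each takes every value
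with probability bounded below. So the characteristic function of the first $J-1$ counts
has modulus at most $e^{-c_JN|t|^2}$ on $[-\pi,\pi]^{J-1}$. Fourier inversion and dominated
convergence give the local limit theorem. Add independent uniform variables on
$(-\frac12,\frac12)$ to these counts, which loses no information. By Scheff\'e's lemma, the
convergence to \eqref{eq:gaussJ} then holds in total variation.

Adjoining white noise on the orthogonal complement of the step functions gives the law
\eqref{eq:gaussJ} on all of $L_0^2$. As $J\to\infty$, its mean tends to $g$. Its covariance
is at least $I$, and its difference from $(I+P_a)(I-P_a)^{-1}$ tends to zero in
Hilbert--Schmidt norm. The Gaussian laws therefore converge in total variation. Letting
first $N$ and then $J$ tend to infinity proves the convergence of experiments.

\emph{Step 3. Consequences.} The limit laws are mutually equivalent by the Feldman--H\'ajek
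theorem, since $P_a$ is Hilbert--Schmidt. Taking $g=0$ excludes consistency at two points
of $\Theta_s^0$.

Now let $a,\tilde a\in[d,D)$ be constants. Give the first $k_0$ cosine coefficients of $g$
independent $\mathcal N(0,t)$ priors. The coordinates of the limit observation are then
independent and centred, with variances
\[
t\,\I(k\le k_0)+\coth(a\pi^2k^2\Delta/4),
\]
and likewise for $\tilde a$. Choosing first $k_0$ and then $t$ large makes the two mixtures
arbitrarily close in total variation. A Gaussian shift is continuous in total variation, so
a finitely supported prior on cosine polynomials does the same. For large $N$ the
corresponding diffusions lie in $\Theta_s$, and $\P(\cL_v)\to1$ by Lemma \ref{lem:occ}. Thus
$\liminf_N\mathcal R(\Theta_s)\ge(\beta-\alpha)|a-\tilde a|/2$. Take $a=d$ and let
$\tilde a\uparrow D$. The constant estimator $(d+D)/2$ gives the matching upper bound. \qed

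\appendix
\section{Transition densities close to the Brownian one}

\begin{lem}\label{lem:heat}
For small $\eta$, condition \eqref{eq:B} implies \eqref{eq:sharp}, with $C$ independent of
$\eta$. Suppose in addition that $A$ is constant and $\|m-1\|_{C^3}\lesssim\delta$. Let
$p_t^0$ be the density for the same $A$ and $m\equiv1$. Then, for $\frac12\le t\le1$,
\[
|(p_t-p_t^0)(x,y)|+|\partial_x(p_t-p_t^0)(x,y)|\lesssim\delta e^{-c(x-y)^2}.
\]
\end{lem}

\begin{proof}
Extend $A$ and $m$ to $\R$. In the coordinate $u=F(x)=\int_0^xA^{-1/2}$, the generator is
$\frac12\omega^{-2}\partial_u(\omega^2\partial_u)$, with $\omega=(m^2A)^{1/4}$. Conjugation
by $\omega$ turns it into $\frac12\partial_u^2-V$, where $V=\partial_u^2\omega/(2\omega)$.
By the Feynman--Kac formula, the transition density on $\R$ with respect to $m$ is
\begin{equation}\label{eq:FK}
\frac{e^{-(F(x)-F(y))^2/(2t)}}{\sqrt{2\pi t}\ \omega(x)\omega(y)}\
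\mathbf E\exp\Big(-t\int_0^1V\big((1-r)F(x)+rF(y)+\sqrt t\,B_r^0\big)dr\Big),
\end{equation}
where $B^0$ is a standard Brownian bridge. Under \eqref{eq:B}, $F'=a_0^{-1/2}+O(\eta)$ and
$\|V\|_{C^1}\lesssim1$. The bounds \eqref{eq:sharp} on the line follow from \eqref{eq:FK}
and its derivative in $x$.

Under the additional assumption, $F$ is linear and
$\|V\|_{C^1}+\|\omega-A^{1/4}\|_{C^1}\lesssim\delta$. This gives the second claim on the
line.

The reflected density is the sum of \eqref{eq:FK} over the images $\pm y+2n\ell$,
$n\in\mathbb Z$. Each image is at least as far from $x$ as $y$ is, and the excess distance
grows linearly in $|n|$. Since $t\le1\le\ell$, the upper bounds survive the summation. For
the lower bound, keep the term $y$ itself.
\end{proof}

\end{document}
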